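\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\U}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Vind}{V_{\mathrm{ind}}}
\newcommand{\Vmax}{V_{\max}}

\title{Sharp bounds on variance components for extensive-form games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\begin{document}

\maketitle

\begin{abstract}
The variance in a game's outcome that is explained by chance depends on how chance's draws are correlated across lines of play, even when the distribution of play is held fixed. For finite extensive-form games with perfect recall, we determine exactly which values the largest such variance can take, given the distribution of \emph{luck}, the total change in expected reward at chance's moves. Given also the width of the game, we obtain the sharp lower bound on the variance component formula of Cloud and Laber. The proof rests on an extremal property of Skorokhod's original embedding: among integrable stopping times that embed a given law in Brownian motion, it alone minimizes the variance explained by the Brownian path. For rewards in $[0,1]$, we also give the sharp lower bound on the largest component in terms of the variance of luck.
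\end{abstract}

\section{Introduction}

Designers and regulators both want to know how much of a game is settled by the cards. Cloud and Laber \cite{cloud} proposed to measure this by fixing all of chance's actions, averaging the outcome over the remaining randomness, and taking the variance of that average. They gave a formula for this variance component, estimated it at typically 0--2\% of the total variance in heads-up poker, and suggested that a share above 50\% would suffice to call a game one of chance. Their formula assumes independent draws at different nodes of the game tree, while their poker analysis uses one deck for all betting lines. This choice has no effect on play, but it can move the share from 0\% to 100\%.

The same issue arises in other work. Goodman et al.\ \cite{goodman} compare tabletop games by the spread of win rates across random seeds. Kouye et al.\ \cite{kouye} observe that the variance explained by the seed of a stochastic model depends on the simulation algorithm. Correlations across branches are chosen deliberately in the method of common random numbers \cite{glasserman}, including in imperfect-information games \cite{hu}. Agent evaluation uses a quantity that does not depend on these correlations: the sum of the changes in expected reward at chance's moves \cite{zinkevich,burch}, which we call luck. To our knowledge, it has not been determined how large a variance component a given amount of luck guarantees.

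We answer this question for any player with perfect recall, including chance, in a finite game where the other players randomize independently of that player. Given the distribution of luck, we find the exact range of the largest component that the player's policy admits. Given also the width of the game, which counts the separate lines of play that one pure strategy must cover, we find the exact joint range of this maximum and the formula of \cite{cloud}. The lower bound on the maximum does not depend on the size or depth of the game, and a simple betting game attains it for every finitely supported distribution of luck. A second sharp bound applies to bounded rewards. It implies that if luck carries more than $13/16$ of the variance of a win--lose game with even odds, then some way of generating chance's moves passes the 50\% test. No smaller constant has this property.

The main proof embeds luck in Brownian motion, following Skorokhod \cite{skorokhod} and Strassen \cite{strassen}. Many later embeddings are known to optimize the expectation of a functional of the stopped path \cite{obloj,bch}. Skorokhod's own construction mixes two-point laws, and Pinelis \cite{pinelis} proved extremal properties of that mixture among mixtures of two-point laws. We need a comparison with all integrable stopping times, for an objective that is quadratic in the stopping rule. Theorem \ref{thm:brownian} supplies it, and we have not found it in the literature.

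\section{Extensive-form games and implementations}\label{sec:games}

Our notation follows \cite{cloud}. Fix a finite extensive-form game and a player $i$ with perfect recall, information states $\U$, and policy $\pi$. If $i$ is chance, its information states are single nodes. Let $A(u)$ be the action that $i$ would take at $u$, and put $\bA=[A(u)]_{u\in\U}$. The corresponding vector $\bA^{-i}$ for all other players has an arbitrary fixed law and is independent of $\bA$. Together they determine a terminal history $Z$. The outcome is $Y=r(Z)$ for a real reward function $r$, and the \emph{variance component} of $i$ is $V[E(Y|\bA)]$.

It is convenient to view the game as a tree from the standpoint of $i$. Its nodes are the information states, the terminal histories, and the \emph{sequences}, by which we mean the root $\varnothing$ and the pairs $ua$ of an information state and an action. The parent of $ua$ is $u$. The parent of an information state or terminal history is the last sequence of $i$ on the way to it, which is unique by perfect recall. Write $C(\sigma)$ for the children of a sequence $\sigma$.

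For a node $w$, let $I_w$ indicate that $\bA$ selects every action on the path from $\varnothing$ to $w$, and let $\eta^i(w)$ be the product of the probabilities that $\pi$ gives those actions. An \emph{implementation} of $\pi$ is a law for $\bA$ such that
\begin{align}
P(I_w=1)=\eta^i(w)\quad\text{for every node } w.
\end{align}
These are the mixed strategies that are realization equivalent to $\pi$ in the sense of Kuhn \cite{kuhn}. Drawing the $A(u)$ independently is one implementation. Dealing from a deck shuffled in advance is another.

Play passes through $w$ exactly when $I_w=1$ and a certain event determined by $\bA^{-i}$ occurs. Let $\eta^{-i}(w)$ be the probability of that event. Under every implementation, $w$ is reached with probability $\eta(w)=\eta^i(w)\eta^{-i}(w)$. We discard nodes with $\eta(w)=0$; actions at discarded information states can be filled in independently from $\pi$. Let $v(w)$ be the mean of $Y$ given that $w$ is reached, write $q(u,a)=v(ua)$, and put
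\begin{align*}
\rho(w)=\frac{\eta(w)}{\eta(\sigma)}=\frac{\eta^{-i}(w)}{\eta^{-i}(\sigma)}\ \text{ for } w\in C(\sigma),
\qquad
\Delta(u)=\sum_a \pi(a|u)\,[q(u,a)-v(u)]^2 .
\end{align*}
Finally, the \emph{width} of the game for $i$ is the largest number of information states, none preceding another, that all have $I_u=1$ under a single pure strategy.

\section{Bounds on variance components}

\subsection{Luck and the largest component}

Let $\Vind$ be the variance component under independent draws, and let $\Vmax$ be its maximum over all implementations. The formula of \cite{cloud} reads
\begin{align}
\Vind=\sum_{u\in\U}\Delta(u)\,\eta^{-i}(u)\,\eta(u). \label{eq:ind}
\end{align}
To see that the implementation matters, let a gambler stake one unit on red or black, chosen uniformly, at a fair wheel. Chance has one node after each bet. Independent draws give the component $1/2$. A single spin used at both nodes gives $0$. Deciding first whether the gambler wins, and then showing the appropriate color, gives $1=V(Y)$.

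Define the \emph{luck} contributed by $i$, and its variance, by
\begin{align}
\Lambda=\sum_{u\text{ visited}}\big[q(u,A(u))-v(u)\big],
\qquad L=E(\Lambda^2)=\sum_{u\in\U}\Delta(u)\,\eta(u). \label{eq:luck}
\end{align}
The values $v(w)$ along a play form a martingale, and $\Lambda$ sums its increments at the moves of $i$. This gives $E(\Lambda)=0$ and the formula for $L$. The law of $\Lambda$ is the same under all implementations.

For a given game, $\Vmax$ can be computed by backward induction. Assign to each node a law, with distribution function $F_w$ and quantile function $Q_w$, by
\begin{align}
Q_z\equiv r(z),\qquad Q_\sigma=\sum_{w\in C(\sigma)}\rho(w)\,Q_w,\qquad F_u=\sum_a\pi(a|u)\,F_{ua}. \label{eq:recursion}
\end{align}

\begin{proposition}\label{prop:max}
Under every implementation, $E(Y|\bA)=E(Y)+E(\Lambda|\bA)$, so $\Vmax\le L$. Moreover, $\Vmax$ is the variance of $F_\varnothing$.
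\end{proposition}

This is an application of classical facts about comonotone sums \cite{meilijson}; the proof is in Appendix \ref{app:recursion}. Our concern is how far $\Vmax$ and $\Vind$ can fall below $L$.

\subsection{The exact range}

Let $\mu$ be a law with mean zero and finite variance. We recall Skorokhod's decomposition of $\mu$ into two-point laws on nested intervals (see \cite[Section 3.1]{obloj} and \cite{pinelis}). Put $m=\int_{(0,\infty)}y\,\mu(dy)$ and $\alpha(0)=\beta(0)=0$. For $0<h<m$, let
\begin{align*}
\alpha(h)=\inf\Big\{x>0:\int_{[-x,0)}|y|\,\mu(dy)\ge h\Big\},\qquad
\beta(h)=\inf\Big\{x>0:\int_{(0,x]}y\,\mu(dy)\ge h\Big\}.
\end{align*}
Both functions are nondecreasing. Let $H$ have mass $\mu(\{0\})$ at $0$ and density $1/\alpha+1/\beta$ on $(0,m)$. Given $H$, draw from the mean-zero law on $\{-\alpha(H),\beta(H)\}$. The result has law $\mu$. Indeed, the upper endpoint receives mass $dh/\beta(h)$, and $\beta$ carries $dh$ to $y\,\mu(dy)$ on $(0,\infty)$; the lower endpoint is treated in the same way. Define
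\begin{align}
S(\mu)=E[\min(W,W')],\qquad W=\alpha(H)\beta(H), \label{eq:S}
\end{align}
where $W'$ is an independent copy of $W$. For comparison, $E(W)$ is the variance of $\mu$. If $\Lambda\sim\mu$ is symmetric, then $W$ is distributed as $\Lambda^2$.

The following theorem is our main result.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:games}, suppose that $\Lambda$ has law $\mu$ and that the width is at most $K$, a positive integer. Then
\begin{align}
S(\mu)\le \Vmax\le L,\qquad \Vmax/K\le \Vind\le \Vmax. \label{eq:main}
\end{align}
Conversely, fix a positive integer $K$ and a finitely supported law $\mu$ with mean zero and variance $L$. Every pair $(\Vind,\Vmax)$ satisfying \eqref{eq:main} occurs for the chance player in some game of width at most $K$ with $Y=\Lambda\sim\mu$.
\end{theorem}

In particular, the least value of \eqref{eq:ind} over these games is exactly $S(\mu)/K$. The bound $\Vmax\ge S(\mu)$ is proved in Appendix \ref{app:brownian}, the other inequalities in Appendix \ref{app:recursion}, and the converse in Section \ref{sec:ladder}.

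For the lower bound, we generate the moves of $i$ on every line of play from one Brownian path $B$. Then $\Lambda=B_\tau$ for a stopping time $\tau$ that also depends on the other players. Their randomness can hide part of $B_\tau$ from an observer who sees the whole path. The next theorem says exactly how much.

\begin{theorem}\label{thm:brownian}
Let $B$ be a standard Brownian motion with respect to a filtration that may contain additional randomness. Let $\tau$ be a stopping time with $E(\tau)<\infty$, and let $\mu$ be the law of $B_\tau$. Then
\begin{align}
V[E(B_\tau|B)]\ge S(\mu),
\end{align}
where the conditioning is on the entire path. Equality holds if and only if $(B,\tau)$ has the law of $(B,T_H)$, where $T_h$ is the exit time of $(-\alpha(h),\beta(h))$ and $H$ is independent of $B$.
\end{theorem}

Two simpler bounds follow. They are also proved in Appendix \ref{app:brownian}.

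\begin{corollary}\label{cor:moments}
In the setting of Section \ref{sec:games}, suppose $L>0$ and let $\Lambda'$ be an independent copy of $\Lambda$. Then
\begin{align}
\Vmax\ \ge\ E[\min(\Lambda^2,\Lambda'^2)]\ \ge\ \frac{8}{9}\,\frac{L^3}{E(\Lambda^4)}. \label{eq:moments}
\end{align}
The first bound is attained for every finitely supported law of $|\Lambda|$, and the constant $8/9$ cannot be increased.
\end{corollary}

Thus $\Vmax$ is comparable to $L$ whenever luck has bounded kurtosis. If $q$ and $v$ are known, each playthrough reveals $\Lambda$. From $\nu\ge2$ independent playthroughs, the statistics
\begin{align*}
\binom{\nu}{2}^{-1}\sum_{k<l}\min(\Lambda_k^2,\Lambda_l^2)
\qquad\text{and}\qquad
\nu^{-1}\sum_k\Lambda_k^2
\end{align*}
are unbiased and consistent for a lower and an upper bound on $\Vmax$. Neither requires the reach probabilities $\eta^{-i}$, which are hard to estimate in large games \cite{cloud}.

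\section{Analysis of an extremal betting game}\label{sec:ladder}

We now prove the converse in Theorem \ref{thm:main}. Since $\mu$ is finitely supported, $(\alpha(H),\beta(H))$ takes finitely many values. List the nonzero ones in increasing order as $(\alpha_j,\beta_j)$ for $1\le j\le k$, put $(\alpha_0,\beta_0)=(0,0)$, and let $J$ be the index of the value taken.

In the game Ladder($\mu$), a gambler starts with fortune $M_0=0$. After $j$ rounds, the gambler either collects $M_j$ or, if $j<k$, plays on. In the latter case chance draws $M_{j+1}\in\{-\alpha_{j+1},\beta_{j+1}\}$ with conditional mean $M_j$. This is possible because the intervals are nested. The gambler's policy is to stop after $j$ rounds with probability $P(J=j\,|\,J\ge j)$, regardless of the fortune.

Since $(M_j)$ is a martingale, the value of each position is the current fortune. Hence $Y=\Lambda=M_J$, which has law $\mu$. A pure strategy of chance determines a single path $M_0,\dots,M_k$, so the width is at most one. Under every implementation,
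\begin{align*}
E(Y|\bA)=\sum_j P(J=j)\,M_j .
\end{align*}
As $E(M_jM_l)=\min(\alpha_j\beta_j,\alpha_l\beta_l)$, this has variance $S(\mu)$. So $\Vind=\Vmax=S(\mu)$.

If instead chance draws $Y\sim\mu$ in one move, both components equal $L$. Now let an initial chance move select this one-move game with probability $\lambda$ and Ladder($\mu$) otherwise. Both have value zero, so the initial move contributes no luck. The combined game has width at most one and $Y=\Lambda\sim\mu$. Every implementation has component $\theta=\lambda L+(1-\lambda)S(\mu)$, which can be any point of $[S(\mu),L]$.

Finally, let the gambler begin by choosing one of $K$ copies of the combined game, with probabilities $p_1,\dots,p_K$. The width is at most $K$, and again $Y=\Lambda\sim\mu$. The copies have the same quantile function in \eqref{eq:recursion}, so $\Vmax=\theta$. Independent draws give $\Vind=\theta\sum_jp_j^2$, and $\sum_jp_j^2$ takes every value in $[1/K,1]$. This proves the converse. Every policy of the gambler earns zero in expectation in these games, so assuming optimal play would not improve the theorem.

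The ratio $S(\mu)/L$ equals $1$ for a two-point law, $1/2$ for a uniform law, and $1-2/\pi\approx0.36$ for a normal law. Discretizing the last case gives games in which the outcome consists entirely of luck and is as close to normal as desired, yet no implementation lets chance explain 37\% of its variance.

\section{A sharp bound for games with bounded rewards}

When rewards are bounded, the single number $L$ gives a lower bound. For $Y\in[0,1]$ we have $4L\le 4V(Y)\le1$. Define
\begin{align*}
f(\ell)=\begin{cases}
3\ell^2/4 & \text{if } 0\le \ell\le 2/3,\\
1-2\sqrt{(1-\ell)/3} & \text{if } 2/3\le \ell\le 1.
\end{cases}
\end{align*}

\begin{theorem}\label{thm:bounded}
In the setting of Section \ref{sec:games}, if $Y\in[0,1]$ then
\begin{align}
4\Vmax\ge f(4L).
\end{align}
For each $\ell\in[0,1]$ there is a sequence of games with $Y\in\{0,1\}$ and $E(Y)=1/2$ in which, for the chance player, $(4L,4\Vmax)\to(\ell,f(\ell))$.
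\end{theorem}

The proof, in Appendix \ref{app:bounded}, follows Gini's mean difference through \eqref{eq:recursion}. In the extremal games, a player selects a coin and chance tosses it once. Longer games therefore cannot conceal more of chance's influence, for given $L$ and reward range, than games with two moves.

\section{Discussion}

A variance component describes a game together with a method of generating its random events. Our results have three consequences for its use.

First, they calibrate the 50\% test of \cite{cloud}. Consider a win--lose game with even odds, so that $V(Y)=1/4$ and $\ell=4L$ is luck's share of the variance. If $\ell\le1/2$, no implementation passes the test. Since $f$ is strictly increasing and $f(13/16)=1/2$, some implementation passes whenever $\ell>13/16$. By Theorem \ref{thm:bounded}, there are games with $\ell$ arbitrarily close to $13/16$ in which none does.

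Second, a small component under one implementation does not show that luck is unimportant. The value of \eqref{eq:ind} can be divided by $K$ merely by offering $K$ identical tables, and the single roulette wheel has component zero. A small value of $\Vmax$ is more informative. By \eqref{eq:moments}, it forces $P(|\Lambda|\ge x)\le\sqrt{\Vmax}/x$ for every $x>0$.

Third, the poker estimates in \cite{cloud} concern the shared deck. They remain relevant to duplicate formats, in which the same deck is replayed, and our results do not contradict them. We have not estimated $\Vmax$ for poker. Doing so through \eqref{eq:moments} would require accurate value functions, and the effect of errors in those functions remains to be studied.

\appendix

\section{Recursion and width bound derivations}\label{app:recursion}

\paragraph{Proof of Proposition \ref{prop:max}.}
Telescoping the values $v(w)$ along a play gives
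\begin{align*}
Y-E(Y)-\Lambda=\sum_\sigma\sum_{w\in C(\sigma)}\ind(w\text{ is reached})\,[v(w)-v(\sigma)].
\end{align*}
For $w\in C(\sigma)$ we have $I_w=I_\sigma$, so $P(w\text{ is reached}\,|\,\bA)=I_\sigma\,\eta^{-i}(\sigma)\,\rho(w)$. Also $\sum_w\rho(w)=1$ and $\sum_w\rho(w)v(w)=v(\sigma)$. Each inner sum therefore has mean zero given $\bA$. This proves the identity for $E(Y|\bA)$, and Jensen's inequality gives $\Vmax\le L$.

Define functions of $\bA$ by
\begin{align}
X_z=r(z),\qquad X_\sigma=\sum_{w\in C(\sigma)}\rho(w)X_w,\qquad X_u=\sum_a\ind[A(u)=a]\,X_{ua}. \label{eq:X}
\end{align}
Expanding gives $X_\varnothing=\sum_z r(z)\eta^{-i}(z)I_z=E(Y|\bA)$.

Recall that a law with quantile function $Q$ is below one with quantile function $Q'$ in convex order if and only if the means agree and $\int_t^1Q\le\int_t^1Q'$ for all $t$. This order is preserved by mixtures and implies the same order of variances. We claim that, under any implementation, the law of $X_w$ given $I_w=1$ is below $F_w$ in convex order.

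The claim is trivial at terminal histories, and we proceed upward. At an information state $u$, the law of $X_u$ given $I_u=1$ is the $\pi(\cdot|u)$-mixture of the laws of $X_{ua}$ given $I_{ua}=1$, so the claim passes to $u$. At a sequence $\sigma$, all children have the same conditioning event as $\sigma$. For a variable $X$ with quantile function $Q$,
\begin{align*}
\int_t^1Q=\max\{E(X\zeta):0\le\zeta\le1,\ E(\zeta)=1-t\},
\end{align*}
which is sublinear in $X$. For $X_\sigma$, this quantity is therefore at most $\sum_w\rho(w)\int_t^1Q_w=\int_t^1Q_\sigma$. The means agree, so the claim passes to $\sigma$. At the root, it shows that $\Vmax$ is at most the variance of $F_\varnothing$.

For attainment, we construct for each node $w$ an implementation on its subtree, jointly with a uniform variable $\xi$, such that $X_w=Q_w(\xi)$. There is nothing to do at a terminal history. At a sequence, use one $\xi$ for all children and draw their actions conditionally independently given $\xi$. At an information state $u$, draw $A(u)\sim\pi(\cdot|u)$ independently of the constructions below it. Then $X_u\sim F_u$. Drawing $\xi$ uniformly between $F_u(X_u-)$ and $F_u(X_u)$ makes $\xi$ uniform on $(0,1)$ with $X_u=Q_u(\xi)$. At the root, we obtain $E(Y|\bA)\sim F_\varnothing$. \qed

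\paragraph{Proof that $\Vmax/K\le\Vind\le\Vmax$.}
The second inequality holds by definition. For the first, let $K_w$ be the width of the subtree at $w$, so that
\begin{align*}
K_z=0,\qquad K_\sigma=\sum_{w\in C(\sigma)}K_w,\qquad K_u=\max\{1,\max_aK_{ua}\}.
\end{align*}
Let $D_w$ be the variance of $X_w$ under independent draws, and let $D_w^*$ be the variance of $F_w$. Both laws have mean $v(w)$. From \eqref{eq:X} and \eqref{eq:recursion},
\begin{align*}
D_\sigma=\sum_{w\in C(\sigma)}\rho(w)^2D_w,\qquad
D_u=\Delta(u)+\sum_a\pi(a|u)D_{ua},\qquad
D^*_u=\Delta(u)+\sum_a\pi(a|u)D^*_{ua}.
\end{align*}
We show by induction that $D_w^*\le K_wD_w$. Both sides vanish at terminal histories, and the step at an information state follows from the last two identities. At a sequence, the inequalities of Minkowski and Cauchy--Schwarz give
\begin{align*}
\sqrt{D^*_\sigma}\le\sum_w\rho(w)\sqrt{D_w^*}\le\sum_w\sqrt{K_w}\,\rho(w)\sqrt{D_w}\le\sqrt{K_\sigma D_\sigma}.
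\end{align*}
Taking $\sigma=\varnothing$ finishes the proof. \qed

\section{Proof of the lower bound}\label{app:brownian}

We use the following case of the It\^o isometry: for stopping times $\tau$ and $\tau'$ with finite means,
\begin{align}
E(B_\tau)=0,\qquad E(B_\tau B_{\tau'})=E(\tau\wedge\tau')=E(B^2_{\tau\wedge\tau'}). \label{eq:wald}
\end{align}

\paragraph{Proof of Theorem \ref{thm:brownian}.}
By \eqref{eq:wald}, $\mu$ has mean zero and finite variance. Enlarge the probability space so that $H$ is independent of everything else and known at time zero. The times $T_h$ increase with $h$, with $T_0=0$ and $E(T_h)=\alpha(h)\beta(h)$. Thus $E(T_H)=E(W)<\infty$ and $B_{T_H}\sim\mu$. Put
\begin{align*}
X=E(B_\tau|B),\qquad \phi=E(B_{T_H}|B)=\int B_{T_h}\,P(H\in dh).
\end{align*}
Both have mean zero. The finiteness of $E(W)$ justifies the uses of Fubini's theorem below. By \eqref{eq:wald} and the nesting of the intervals,
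\begin{align}
E(\phi^2)=\iint E(T_h\wedge T_{h'})\,P(H\in dh)\,P(H\in dh')=S(\mu). \label{eq:phi}
\end{align}

Fix $h>0$ and let $g(x)=[x+\alpha(h)][\beta(h)-x]$. This function is positive exactly on $(-\alpha(h),\beta(h))$ and vanishes at the endpoints. Write $g^+=\max(g,0)$. Then
\begin{align*}
g(B_{\tau\wedge T_h})=g^+(B_\tau)\,\ind(\tau<T_h)\le g^+(B_\tau).
\end{align*}
Since \eqref{eq:wald} gives $E[g(B_{\tau\wedge T_h})]=\alpha(h)\beta(h)-E(\tau\wedge T_h)$, we obtain
\begin{align}
E(B_\tau B_{T_h})=E(\tau\wedge T_h)\ \ge\ \alpha(h)\beta(h)-\int g^+\,d\mu. \label{eq:key}
\end{align}
The right side depends on $\tau$ only through $\mu$.

Equality holds in \eqref{eq:key} when $\tau$ is replaced by $T_H$. To see this, it suffices to check that $g^+(B_{T_H})=0$ whenever $T_H\ge T_h$. If $H\ge h$, then $B_{T_H}$ lies outside $(-\alpha(h),\beta(h))$ by nesting. If $H<h$, then $T_H\le T_h$, so the two times agree and $B_{T_H}$ is an endpoint of that interval.

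Hence $E(B_\tau B_{T_h})\ge E(B_{T_H}B_{T_h})$ for every $h>0$, and both sides vanish at $h=0$. Integrating over $h$ gives $E(B_\tau\phi)\ge E(B_{T_H}\phi)$. As $\phi$ is a function of $B$, this says that $E(X\phi)\ge E(\phi^2)$. Therefore
\begin{align}
E(X^2)=E(\phi^2)+2E[(X-\phi)\phi]+E[(X-\phi)^2]\ \ge\ S(\mu)+E[(X-\phi)^2]. \label{eq:pyth}
\end{align}
This proves the inequality, and \eqref{eq:phi} shows that $T_H$ attains it.

Suppose that equality holds. Then $X=\phi$ by \eqref{eq:pyth}. For $s<t$ and an event $D$ determined by $B$ up to time $s$, the It\^o isometry gives
\begin{align*}
E[X\,\ind_D\,(B_t-B_s)]=E[B_\tau\,\ind_D\,(B_t-B_s)]=\int_s^tP(D,\ \tau>x)\,dx .
\end{align*}
The same identity holds for $\phi$ and $T_H$. Dividing by $t-s$ and letting $t\downarrow s$ yields $P(D,\tau>s)=P(D,T_H>s)$. The increments of $B$ after time $s$ are independent of the filtration at time $s$, so this equality extends to every event $D$ determined by $B$. Since $s$ is arbitrary, $(B,\tau)$ and $(B,T_H)$ have the same law. \qed

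\paragraph{Proof that $\Vmax\ge S(\mu)$.}
For each $u\in\U$, let $(\alpha_u,\beta_u,H_u)$ be Skorokhod's decomposition of the law of $q(u,a)-v(u)$ under $a\sim\pi(\cdot|u)$, and let $\zeta_u$ be uniform on $(0,1)$. Take a Brownian motion $B$, the vector $\bA^{-i}$, and all the $H_u$ and $\zeta_u$ to be independent. Write $R=(H_u,\zeta_u)_{u\in\U}$.

Define times $t_u^-\le t_u^+$ from the root downward. Let $t_u^-=t_{u'}^+$ if $u'$ is the information state immediately preceding $u$, and let $t_u^-=0$ if there is none. Set
\begin{align*}
t_u^+=\inf\big\{t\ge t_u^-:\ B_t-B_{t_u^-}\notin(-\alpha_u(H_u),\beta_u(H_u))\big\}.
\end{align*}
Use $\zeta_u$ to draw $A(u)$ from $\pi(\cdot|u)$ conditioned on
\begin{align}
q(u,A(u))-v(u)=B_{t_u^+}-B_{t_u^-}. \label{eq:embed}
\end{align}
The actions at the predecessors of $u$ depend only on their own auxiliary variables and on $B$ up to time $t_u^-$. By the strong Markov property, $A(u)$ is independent of those actions and has law $\pi(\cdot|u)$. Hence $\bA$ is an implementation.

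Let $(\mathcal G_t)$ be the augmented filtration generated by $B$, with $R$ and $\bA^{-i}$ known at time zero. Each $t_u^+$ is a stopping time with finite mean. Let $\tau=t_u^+$ when $u$ is the last information state of $i$ visited in the play, and let $\tau=0$ when none is visited. The latter event lies in $\mathcal G_0$. The event that $u$ is last is determined by $\bA^{-i}$ and the actions at $u$ and its predecessors, so it lies in $\mathcal G_{t_u^+}$. Thus $\tau$ is a stopping time, and $E(\tau)\le\sum_uE(t_u^+)<\infty$. Summing \eqref{eq:embed} along the play gives $\Lambda=B_\tau$.

The vector $\bA$ is a function of $(B,R)$, which is independent of $\bA^{-i}$, and $\Lambda$ is a function of $(\bA,\bA^{-i})$. Hence $E(\Lambda|\bA)=E(\Lambda|B,R)$. Proposition \ref{prop:max}, Jensen's inequality, and Theorem \ref{thm:brownian} now give
\begin{align*}
\Vmax\ge V[E(Y|\bA)]=V[E(B_\tau|B,R)]\ge V[E(B_\tau|B)]\ge S(\mu).
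\end{align*}
Together with Appendix \ref{app:recursion} and Section \ref{sec:ladder}, this proves Theorem \ref{thm:main}. \qed

\paragraph{Proof of Corollary \ref{cor:moments}.}
Take $\tau$ from the preceding proof, let $X=E(B_\tau|B)$, and put $N=E[\min(\Lambda^2,\Lambda'^2)]$. Let $T'_x$ be the exit time of $(-|x|,|x|)$ and set $\psi=\int B_{T'_x}\,\mu(dx)$. As in \eqref{eq:phi}, $E(\psi^2)=N$. The variable $B^2_{\tau\wedge T'_x}$ equals either $\Lambda^2$ or $x^2$, so
\begin{align*}
E(B_\tau B_{T'_x})=E(B^2_{\tau\wedge T'_x})\ge E[\min(\Lambda^2,x^2)].
\end{align*}
Integrating gives $E(X\psi)\ge N$, and Cauchy--Schwarz gives $\Vmax\ge E(X^2)\ge N$. For symmetric $\mu$ we have $S(\mu)=N$, so Ladder($\mu$) attains this bound.

Next let $G(s)=P(\Lambda^2>s)$. Integrating over $s>0$, we have $\int G^2=N$, $\int G=L$, and $\int sG(s)\,ds=E(\Lambda^4)/2$. With $s_0=3E(\Lambda^4)/(2L)$, Cauchy--Schwarz gives
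\begin{align*}
\sqrt{Ns_0/3}\ \ge\ \int_0^{\infty}G(s)\,(1-s/s_0)^+\,ds\ \ge\ L-\frac{E(\Lambda^4)}{2s_0}=\frac{2L}{3}.
\end{align*}
This rearranges to the second bound. If $\Lambda^2$ is uniform on $[0,1]$, both $N$ and $8L^3/[9E(\Lambda^4)]$ equal $1/3$. Ladder games for symmetric discretizations of this law show that $8/9$ is best possible. \qed

\section{Bounded reward details}\label{app:bounded}

We prove Theorem \ref{thm:bounded}. All the laws in \eqref{eq:recursion} are supported on $[0,1]$. Half of Gini's mean difference of $F_w$ has the two standard expressions
\begin{align*}
\Gamma_w=\int_0^1(2t-1)\,Q_w(t)\,dt=\int_0^1F_w(x)[1-F_w(x)]\,dx .
\end{align*}
The first gives $\Gamma_\sigma=\sum_w\rho(w)\Gamma_w$. The second gives
\begin{align*}
\Gamma_u-\sum_a\pi(a|u)\,\Gamma_{ua}
=\sum_a\pi(a|u)\int_0^1(F_{ua}-F_u)^2
\ \ge\ \sum_a\pi(a|u)\Big[\int_0^1(F_{ua}-F_u)\Big]^2=\Delta(u),
\end{align*}
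because $\int_0^1F_w=1-v(w)$. The weights $\rho$ and $\pi$ on the path to $u$ multiply to $\eta(u)$, and $\Gamma_z=0$. Summing over the tree therefore gives $\Gamma_\varnothing\ge L$.

It remains to bound the variance of $F_\varnothing$ in terms of $\Gamma_\varnothing$. The following calculation is Glasser's inequality \cite{glasser} with a constraint on the range. For $x\in(0,1)$, let
\begin{align*}
y(x)=Q_\varnothing\Big(\frac{1+x}{2}\Big)-Q_\varnothing\Big(\frac{1-x}{2}\Big)\in[0,1].
\end{align*}
Write $\ell=4L$. Pairing the quantiles at $t$ and $1-t$ gives
\begin{align}
2\int_0^1x\,y(x)\,dx=4\Gamma_\varnothing\ge\ell,\qquad 4\Vmax\ge\int_0^1y(x)^2\,dx. \label{eq:pair}
\end{align}
The second inequality uses $b^2+c^2\ge(b-c)^2/2$ for the centered quantiles, and it is an equality when $F_\varnothing$ is symmetric.

If $\ell=1$, then \eqref{eq:pair} forces $y=1$ almost everywhere, and we are done. Otherwise, let $y_\lambda(x)=\min(1,\lambda x)$ for $\lambda\ge0$. Direct integration gives
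\begin{align*}
\Big(2\int_0^1x\,y_\lambda,\ \int_0^1y_\lambda^2\Big)=
\begin{cases}
\big(2\lambda/3,\ \lambda^2/3\big) & \text{if }\lambda\le1,\\
\big(1-1/(3\lambda^2),\ 1-2/(3\lambda)\big) & \text{if }\lambda\ge1.
\end{cases}
\end{align*}
Choose $\lambda$ so that the first coordinate is $\ell$; the second is then $f(\ell)$. For each $x$, the value $y_\lambda(x)$ minimizes $y^2-2\lambda xy$ over $y\in[0,1]$. Hence
\begin{align*}
4\Vmax\ge\int_0^1y^2\ \ge\ \int_0^1y_\lambda^2+2\lambda\int_0^1x\,(y-y_\lambda)\ \ge\ f(\ell).
\end{align*}

For sharpness, let a player draw $p$ from a finitely supported law on $[0,1]$ that is symmetric about $1/2$. Chance then sets $Y=1$ with probability $p$ and $Y=0$ otherwise. Here $E(Y)=1/2$ and $Q_\varnothing(t)=P(p>1-t)$ almost everywhere. The law $F_\varnothing$ is symmetric and $\Gamma_\varnothing=E[p(1-p)]=L$, so both inequalities in \eqref{eq:pair} are equalities. Moreover, $y(x)=P(|2p-1|\le x)$ almost everywhere.

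For $\ell=1$, take $p=1/2$. For $\ell<1$, let the law of $|2p-1|$ converge weakly to the law on $[0,1]$ whose distribution function equals $y_\lambda$ on $[0,1)$. Then $y\to y_\lambda$ almost everywhere, and bounded convergence gives $(4L,4\Vmax)\to(\ell,f(\ell))$. \qed

\end{document}
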